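\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\hd}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\st}[1]{\medskip\noindent{\it #1}}
\begin{document}

\begin{center}
{\Large\bf Dimension-Free Convergence Rates of the $m$D-SPM\\[2pt]
and of Matching Pursuit for Sparse Solutions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
In [D. K. Salkuyeh, A generalization of the 2D-DSPM for solving linear system of
equations, arXiv, 2009] the $m$D-SPM was introduced. Each of its steps solves the
$m$ equations with the largest residuals in a symmetric positive definite system.
For $m=1$ and a unit diagonal it is matching pursuit. We study the worst-case rate
of this method, uniformly in the size of the matrix, when the initial error has $s$
nonzero entries and the condition number is at most $\kappa$. For every $\kappa>1$
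the rate after $k$ steps is only algebraic, of the form $(s/k)^\alpha$. With
$\delta=(\kappa-1)/(\kappa+1)$, the critical exponent is, up to absolute constant
factors,
\[
1+\delta^{-1}\log(1/\delta)\quad (m=1),\qquad
\kappa^{-1/2}+\delta^{-1}\log(1/\delta)\quad (m\ge2).
\]
For exponents below a constant multiple of this threshold, the method reproduces
the rate of best $N$-term approximation. In particular, matching pursuit fails to
be rate optimal for some Riesz bases arbitrarily close to orthonormal, and for
large $\kappa$ the worst case becomes much worse on passing from $m=1$ to $m\ge2$.

\section*{1. Introduction}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD) with
condition number at most $\kappa$, and let $x_*$ be the solution of
\begin{equation}\label{sys}
Ax=b .
\end{equation}
The Gauss-Seidel method corrects one unknown of (\ref{sys}) at a time. The methods
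of Ujevi\'c \cite{Uj} and of Jing and Huang \cite{JH} correct two, in a prescribed
order. In the $m$-dimensional successive projection method ($m$D-SPM) of Salkuyeh
\cite{Sal}, the $m$ largest components of the residual decide which unknowns are
corrected. By Theorem 3 of \cite{Sal}, each step multiplies the squared $A$-norm of
the error by at most $1-m/(n\kappa)$. Related bounds for greedy rules are given in
\cite{GO,NLS}.

This estimate is of little use before $n/m$ steps have been made. A greedy rule,
however, is most attractive when far fewer steps are wanted. From the zero vector,
$k$ steps produce at most $mk$ nonzero entries, and Salkuyeh and Toutounian
\cite{ST} use the method in this way, with $m=2$, to obtain sparse approximate
solutions without dropping. Two questions arise. If $x_*$ has $s$ nonzero entries,
can $n$ be replaced by a multiple of $s$? If $x_*$ is well approximated by sparse
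vectors, do the iterates converge as fast as the best sparse approximations? In the
first situation the $k$th error has at most $s+mk$ nonzero entries, so the argument
of \cite{Sal} gives algebraic decay with exponent $1/(2\kappa)$.

Positive answers are known for methods which discard small entries or solve again
for all the unknowns selected so far. Examples are adaptive wavelet methods
\cite{CDD,GHS} and orthogonal matching pursuit under the restricted isometry
property \cite{Zh}. The $m$D-SPM does neither. If $m=1$ and $A$ is the Gram matrix
of unit vectors, it is matching pursuit \cite{MZ}, also called the pure greedy
algorithm. For arbitrary dictionaries and targets with summable coefficients,
DeVore and Temlyakov \cite{DT} proved the rate $k^{-1/6}$. They also found a
two-term target for which convergence is only algebraic. The sharp exponent in that
setting is $0.182\ldots$ \cite{Si,KS}. These lower bounds rely on redundant
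dictionaries. Faster rates are known under coherence conditions, which bound
absolute sums of off-diagonal entries of $A$ \cite{GV,Li2}. To our knowledge,
neither question has been settled in terms of the condition number, even for $m=1$.

In this paper both questions are answered for all $m$ and $\kappa$. The answer to
the first is negative for every $\kappa>1$. The answer to the second is positive
for small orders of approximation and negative for large ones, and we locate the
transition up to absolute constant factors.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm, and $\|x\|_A^2=\langle Ax,x\rangle$. For matrices, $\|\cdot\|$ is
the spectral norm. The restriction of $x$ to an index set $T$ is $x_T$, and
$\sigma_N(x)$ is the Euclidean norm of what remains of $x$ when its $N$ entries of
largest modulus are deleted. We always put $\delta=(\kappa-1)/(\kappa+1)$.

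Section 2 recalls the method and states the main theorem. The convergence estimates
are proved in section 3, and slowly convergent systems are constructed in section
4. Section 5 combines them and gives consequences for matching pursuit. Section 6
contains final remarks.

\section*{2. A brief description of the $m$D-SPM and of the main result}

Let $n\ge m$, $d_k=x_*-x_k$ and $r_k=Ad_k$. A step selects a set $S$ of $m$ indices
at which $|r_k|$ is largest, ties being broken arbitrarily. It then sets
$x_{k+1}=x_k+y_k$, where $y_k$ is the unique vector supported on $S$ for which
$r_{k+1}$ vanishes on $S$. The errors do not change when $A$ is multiplied by a
positive number, and $d_0=x_*$ if $x_0=0$.

Define the norm $|r|_m=m^{-1/2}\max_{|S|=m}\|r_S\|$, and put $c_k=|r_k|_m$ and
$E_k=\|d_k\|_A^2$. For every index set $T$,
\begin{equation}\label{top}
\|r_T\|^2\le\max(|T|,m)\,|r|_m^2 .
\end{equation}
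As in \cite{Sal}, we have
\begin{equation}\label{dec}
E_k-E_{k+1}=\langle r_k,y_k\rangle
=\langle A_{SS}^{-1}(r_k)_S,(r_k)_S\rangle\ge mc_k^2/\lambda_{\max}(A).
\end{equation}

Fix $m$ and $\kappa$. We say that an order $\beta>0$ is {\it attained} if there is
a constant $C=C(m,\kappa,\beta)$ such that
\begin{equation}\label{att}
\sigma_N(d_0)\le M(N+1)^{-\beta}\ \ (N\ge0)\quad\Longrightarrow\quad
\|d_k\|\le CMk^{-\beta}\ \ (k\ge1)
\end{equation}
for every $n$, every SPD matrix of condition number at most $\kappa$, and every way
of breaking ties. If $d_0$ has at most $s$ nonzero entries, (\ref{att}) gives
\begin{equation}\label{sp}
\|d_k\|\le C(s/k)^\beta\|d_0\| .
\end{equation}

\hd{Theorem 1.} {\it For $\kappa>1$ let
\[
\Phi_1(\kappa)=1+\frac{\log(1/\delta)}{\delta},\qquad
\Phi_m(\kappa)=\frac1{\sqrt\kappa}+\frac{\log(1/\delta)}{\delta}\quad(m\ge2).
\]
There are absolute constants $a_1,a_2>0$ such that the following hold for all
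$m\ge1$ and $\kappa>1$.

{\rm(a)} Every order $0<\beta<a_1\Phi_m(\kappa)$ is attained.

{\rm(b)} If $\beta>a_2\Phi_m(\kappa)$, then even $(\ref{sp})$ fails for every
constant $C=C(m,\kappa,\beta)$, whatever rule is used to break ties.}

\section*{3. Dimension-free convergence of the $m$D-SPM}

Our first estimate combines the argument of DeVore and Temlyakov \cite{DT} with the
Kantorovich inequality. For $m=1$, optimality at small orders goes back to Livshits
\cite{Li1}.

\hd{Theorem 2.} {\it Let $\rho=1$ if $m=1$, and $\rho=2\sqrt\kappa/(\kappa+1)$ if
$m\ge2$. Every order $0<\beta<\rho/(4+2\rho)$ is attained.}

\hd{Proof.} Normalize $\lambda_{\max}(A)=1$ and $M=1$, so that $E_0\le1$. Here $C$
denotes constants depending on $m,\kappa,\beta$. Choose $\varepsilon\in(0,1)$ such
that $p=1/(\rho(1-\varepsilon))$ satisfies $1/(2\beta)>1+2p$. Let $|\cdot|_*$ be
the norm dual to $|\cdot|_m$. By (\ref{top}), $|z|_*\le\max(N,m)^{1/2}\|z\|$ if $z$
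has at most $N$ nonzero entries.

Let $\tau_0=d_0$. For $j\ge1$ obtain $\tau_j$ from $d_0$ by deleting its
$\lceil(2^j/\varepsilon)^{1/\beta}\rceil$ largest entries. Then
\[
\|\tau_j\|_A\le\varepsilon2^{-j},\qquad
|\tau_{j-1}-\tau_j|_*\le C\,2^{j/(2\beta)-j}.
\]
For $d_k\ne0$ define $j(k)\ge1$ by $2^{-j(k)}<\|d_k\|_A\le2^{1-j(k)}$, and put
$B_k=|d_k-\tau_{j(k)}|_*$. Splitting $d_k$ in $E_k=\langle r_k,d_k\rangle$ gives
\begin{equation}\label{cB}
(1-\varepsilon)E_k\le c_kB_k .
\end{equation}
The Kantorovich inequality for $A_{SS}$ states that
$\langle r_k,y_k\rangle\ge\rho\|(r_k)_S\|\,\|y_k\|$. Together with (\ref{dec}) and
(\ref{cB}), it yields
\[
|y_k|_*\le\sqrt m\,\|y_k\|\le\frac{E_k-E_{k+1}}{\rho c_k}
\le pB_k\frac{E_k-E_{k+1}}{E_k}.
\]
Since $(1+px)(1-x)^p\le1$ on $[0,1]$, we get $(B_k+|y_k|_*)E_{k+1}^p\le B_kE_k^p$.
Thus $B_kE_k^p$ can increase only through the replacement of $\tau_{j-1}$ by
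$\tau_j$, and this takes place when the squared error is at most $4^{1-j}$. Hence
\[
B_kE_k^p\le C\sum_{j\le j(k)}2^{j(1/(2\beta)-1-2p)} .
\]
The sum is bounded by a multiple of its last term, so
$B_k\le C2^{j/(2\beta)-j}$ for $j=j(k)$. By (\ref{dec}) and (\ref{cB}), every step
with $j(k)=j$ reduces $E_k$ by at least $4^{-j}2^{-j/\beta}/C$. There are therefore
at most $C2^{j/\beta}$ such steps. It follows that $k\le C2^{j(k)/\beta}$, which is
(\ref{att}). \hfill$\Box$

\medskip
This theorem never gives an order above $1/6$. For $\kappa$ near $1$ we use a
different argument, which counts the selected indices that lie outside the
essential support of the error.

\hd{Lemma 1.} {\it There are absolute constants $\delta_0,C_0>0$ with the following
property. Let $\|A-I\|\le\delta\le\delta_0$, $\|d_0\|_A\le1$ and $N\ge m/\delta^3$.
Suppose that the part of $d_0$ outside some set $V$ of at most $N$ indices has norm
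at most $\delta$. Then there is $k\le C_0N/m$ such that
$\|d_k\|_A\le\delta^{1/8}$ and the first $k$ steps select at most $C_0\delta N$
indices outside $V$.}

\hd{Proof.} Here $C$ denotes absolute constants and $\delta$ is small. Put
$\gamma_p=(1-\delta)^p(\delta N)^{-1/2}$, and let $P$ be the first integer with
$\gamma_P^2\le\sqrt\delta/N$. Then
\[
P\le C\delta^{-1}\log(1/\delta),\qquad \gamma_P^2\ge\sqrt\delta/(2N),\qquad
mP\le C\delta N .
\]
Let $t_p$ be the first $k$ with $c_k\le\gamma_p$. It is finite by (\ref{dec}),
which also shows that $mt_0\le2\delta N$. Let $V'$ consist of $V$ and the indices
selected before time $t_0$, so that $|V'|\le2N$.

For $0\le p<P$, {\it phase} $p$ consists of the steps $t_p\le k<t_{p+1}$. Let $T_p$
be the set of indices selected in it, and put
\[
h_p=m(t_{p+1}-t_p)\ge|T_p|,\qquad h=\sum_{p<P}h_p,\qquad \mathcal E_p=E_{t_p}.
\]

Consider a nonempty phase. Let $d$ and $r$ be the error and residual at its start,
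let $\Delta$ be the sum of its corrections, and write $T=T_p$. Every step in it has
$c_k>(1-\delta)\gamma_p$. So by (\ref{dec}),
\begin{align}
(1-4\delta)h_p\gamma_p^2&\le(1-\delta)(\mathcal E_p-\mathcal E_{p+1})
=(1-\delta)\bigl(2\langle r,\Delta\rangle-\|\Delta\|_A^2\bigr)\nonumber\\
&\le\|r_T\|^2-\|r_T-(1-\delta)\Delta\|^2 .\label{ph}
\end{align}
On the other hand, $\|r_T\|^2\le h_p\gamma_p^2$ by (\ref{top}). Consequently
\begin{equation}\label{ph2}
\tfrac12h_p\gamma_p^2\le\mathcal E_p-\mathcal E_{p+1}\le2h_p\gamma_p^2,\qquad
\|r_T-(1-\delta)\Delta\|^2\le4\delta h_p\gamma_p^2 .
\end{equation}
The error left on $T$ at the end of the phase is
\[
\xi_p=(d-r)_T+\bigl(r_T-(1-\delta)\Delta\bigr)-\delta\Delta .
\]
Since $\|d-r\|\le\delta\|d\|$, (\ref{ph2}) gives
$\|\xi_p\|^2\le C\delta(\mathcal E_p-\mathcal E_{p+1})+C\delta^2$. Hence
\begin{equation}\label{xi}
\sum_{p<P}\|\xi_p\|^2\le C\delta\log(1/\delta).
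\end{equation}

Outside the set $V''=V'\cup\bigcup_pT_p$ the error has not changed up to time
$t_P$. At that time, therefore, $\|d\|\le\|r_{V''}\|+\delta\|d\|+\delta$. As
$|V''|\le2N+h$, (\ref{top}) shows that
\begin{equation}\label{end}
\mathcal E_P\le C(N+h)\gamma_P^2 .
\end{equation}
By (\ref{ph2}), $\mathcal E_p\le\mathcal E_P+2\sum_{l\ge p}h_l\gamma_l^2$. Summing
geometric series, we obtain
\begin{equation}\label{sum}
\sum_{p<P}\mathcal E_p/\gamma_p^2\le C(N+h)/\delta .
\end{equation}

Now let $U_p$ be any subset of $T_p$. From (\ref{ph}) and (\ref{top}),
\[
(1-4\delta)h_p\gamma_p^2\le(|T_p\setminus U_p|+m)\gamma_p^2
+2\|(d_{t_p})_{U_p}\|^2+C\delta^2\mathcal E_p .
\]
Divide by $\gamma_p^2$, sum over $p$ and use (\ref{sum}). This gives
\begin{equation}\label{count}
h\le\sum_p|T_p\setminus U_p|+\frac{4N}{\sqrt\delta}\sum_p\|(d_{t_p})_{U_p}\|^2
+C\delta(N+h).
\end{equation}

We apply (\ref{count}) twice. First let $U_p$ consist of the indices outside $V'$
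that are selected for the first time in phase $p$, and let $F=\sum_p|U_p|$. The
first sum in (\ref{count}) is at most $h-F$ and the second is at most $\delta^2$.
Thus $F\le C\delta(N+h)$.

Next let $U_p$ consist of the indices of $T_p$ that were selected in an earlier
phase. The first sum is now at most $2N+F$. Every entry occurring in the second sum
is an entry of an earlier $\xi_l$, and no such entry occurs twice. By (\ref{xi}),
\[
h\le2N+C\delta(N+h)+CN\sqrt\delta\log(1/\delta).
\]
For small $\delta$ this implies $h\le3N$. Hence $F\le C\delta N$, and (\ref{end})
gives $\mathcal E_P\le C\sqrt\delta\le\delta^{1/4}$. The lemma holds with $k=t_P$.
\hfill$\Box$

\hd{Theorem 3.} {\it If $\delta\le\delta_0$, every order
$0<\beta<\log(1/\delta)/(8C_0\delta)$ is attained.}

\hd{Proof.} Normalize $\|A-I\|\le\delta$ and $M=1/2$. Put $\theta=\delta^{1/8}$ and
\[
n_j=\lceil(\delta\theta^j)^{-1/\beta}\rceil,\qquad N_0=n_0+m/\delta^3,\qquad
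N_{j+1}=(1+C_0\delta)N_j+n_{j+1}.
\]
Suppose that the current error $d$ satisfies $\|d\|_A\le\theta^j$. Let $V$ consist
of the indices selected so far and those of the $n_j$ largest entries of $d_0$, and
suppose that $|V|\le N_j$. Both assumptions hold at the start, with $j=0$. Outside
$V$ the error agrees with $d_0$ and has norm at most $\delta\theta^j$. Lemma 1,
applied to $\theta^{-j}d$, shows that both assumptions hold for $j+1$ after at most
$C_0N_j$ further steps.

The condition on $\beta$ gives $\theta^{-1/\beta}>1+C_0\delta$, and so
$N_j=O(\theta^{-j/\beta})$. Thus $O(\theta^{-j/\beta})$ steps reduce the $A$-norm
of the error to $\theta^j$, with a constant depending only on $m,\kappa,\beta$.
\hfill$\Box$

\section*{4. Slowly convergent systems}

In both constructions we prescribe the errors first, and then build a matrix for
which the method produces them. The system is obtained by taking $x_0=0$ and
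$b=Ad_0$. In the first construction the error moves repeatedly to a new set of
unknowns, twice as large as the old one, and loses very little of its norm.

\hd{Theorem 4.} {\it There are absolute constants $\kappa_0,C_1$ such that for
$m\ge2$ and $\kappa\ge\kappa_0$ there is an integer $s$ with the following
property. For every $k_0$ there are an SPD matrix of condition number at most
$\kappa$ and a vector $d_0\neq0$ with at most $s$ nonzero entries for which
\[
\|d_k\|\ge\kappa^{-1/2}(2k)^{-C_1/\sqrt\kappa}\,\|d_0\|,\qquad1\le k\le k_0 .
\]
The selected set is unique in each of these steps.}

\hd{Proof.} Fix an integer $W\ge100$, and let $N$ be large in terms of $W$. We use
positions $(j,i)$ with $1\le j\le J$ and $1\le i\le N_j=2^jN$, and call $j$ the
level. All estimates below are uniform in $J$.

\st{The sequence of errors.} Let $t(l)=W^{-1}\max(1-|l|/W,0)$ for $l\in\mathbb Z$.
These numbers sum to $1$, and their Fourier series is a multiple of the Fej\'er
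kernel. So the Toeplitz matrix $T_j=(t(i-i'))$ of order $N_j$ is positive
semidefinite. Define vectors on level $j$ by
\[
f_j(i)=\frac1W+\sum_{l=0}^{i-1}t(l),\qquad g_j(i)=\sum_{l=1}^{N_j-i}t(l),
\]
and let $F_j$, $G_j$ be the sums of their entries. Apart from at most $W$ smaller
entries, $f_j(i)=(W+3)/(2W)$ and $g_j(i)=(W-1)/(2W)$. Put $h_1=1$ and
$h_{j+1}=h_j(G_j/F_{j+1})^{1/2}$. For large $N$,
\begin{equation}\label{ratio}
1.4\le h_j/h_{j+1}\le1.45,\qquad 2h_{j+1}^2\ge(1-4/W)h_j^2 .
\end{equation}
We let a vector $x$ on the positions evolve in rounds $j=1,\ldots,J-1$. At the
start of round $j$ it equals $h_j$ on level $j$ and vanishes elsewhere. The round
first {\it fills} the positions of level $j+1$ with the value $h_{j+1}$ and then
{\it empties} those of level $j$. Each step treats one position, in increasing
order of $i$.

\st{Two auxiliary matrices.} Let $e_j$ be the positive constant unit vector on
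level $j$. Define a symmetric matrix $P$ whose nonzero blocks on and below the
diagonal are
\[
P_{jj}=\frac1WI+T_j,\qquad P_{j+1,j}=-\frac{f_{j+1}g_j^T}{\sqrt{F_{j+1}G_j}},\qquad
P_{j+2,j}=\frac18e_{j+2}e_j^T .
\]
Just after $(j+1,i)$ is filled, the entry of $Px$ there is
$f_{j+1}(i)\bigl(h_{j+1}-h_j\sqrt{G_j/F_{j+1}}\bigr)=0$. Just after $(j,i)$ is
emptied, the entry there is $g_j(i)\bigl(h_j-h_{j+1}\sqrt{F_{j+1}/G_j}\bigr)=0$.
The absolute row sums of $P$ are at most $3$.

We claim that $\lambda_{\min}(P)\ge1/(2W)$. As $N\to\infty$ we have
$\|T_je_j-e_j\|\to0$ and $\|P_{j+1,j}+\frac\omega2e_{j+1}e_j^T\|\to0$, where
$\omega=\sqrt{(W+3)(W-1)}/W\in[1,1+1/W]$. So, up to an error tending to zero in
norm, $P$ leaves the span of the $e_j$ invariant and is at least $I/W$ on its
orthogonal complement. On the span it is a Toeplitz matrix with symbol
\[
1+\tfrac1W-\omega\cos\phi+\tfrac14\cos2\phi
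\ge1-\cos\phi+\tfrac14\cos2\phi\ge\tfrac14 .
\]
This proves the claim.

Next put $\ell_j=x_{j,N_j}/h_j$ and $\ell_0=\ell_{J+1}=0$, and define a
nonsymmetric matrix $Q$ by
\begin{align*}
(Qx)_{j,i}&=x_{j,i}-x_{j,i-1}\qquad(i\ge2),\\
(Qx)_{j,1}&=x_{j,1}-h_j\bigl(\ell_{j-1}+0.4\,\ell_j-0.4\,\ell_{j+1}\bigr).
\end{align*}
It has unit diagonal, and $\|Q\|\le4$ by (\ref{ratio}). Before a filling step of
round $j$, $Qx$ equals $-h_{j+1}$ at the position to be filled. Its only other
possible nonzero entries are $0.6h_j$ and $0.4h_{j-1}$. Before an emptying step,
$Qx$ equals $h_j$ at the position to be emptied, and the other possible nonzero
entries are $0.4h_{j-1}$, $-0.4h_{j+1}$ and $-h_{j+2}$.

Thus, if the next step changes an entry of $x$ by $\pm h$, then $|Qx|$ equals $h$
at that position and is at most $0.9h$ elsewhere, while $\|Px\|_\infty\le4.5h$.
After the step, both $Qx$ and $Px$ vanish at that position.

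\st{The system.} Give each position $m$ unknowns. Let
$u=m^{-1/2}(1,\ldots,1)^T\in\mathbb R^m$. Since $m\ge2$, there is a unit vector
$w\perp u$ with $\|w\|_\infty\le2/\sqrt m$. With $a=1/(800W)$, put
\[
A=\frac1{200}P\otimes ww^T+Q\otimes uw^T+Q^T\otimes wu^T
+\frac{17}a\,I\otimes(I_m-ww^T).
\]
Any vector can be written as $z=x\otimes w+z'$, with every block of $z'$ orthogonal
to $w$. Then
\[
\langle Az,z\rangle\ge2a\|x\|^2-8\|x\|\|z'\|+\frac{17}a\|z'\|^2\ge a\|z\|^2 .
\]
Also $\|A\|\le18/a$. So $A$ is SPD with condition number at most $18(800W)^2$.

The error $x\otimes w$ has residual $\frac1{200}Px\otimes w+Qx\otimes u$. Its $m$
components at the next position have modulus at least $0.955h/\sqrt m$, and all
others have modulus at most $0.945h/\sqrt m$. Hence the method selects these $m$
unknowns. The prescribed change of $x$ makes the residual vanish on them, so it is
the step of the $m$D-SPM.

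Take $s=mN_1$. At the end of round $j$, (\ref{ratio}) gives
\[
\|d\|\ge(1-4/W)^{j/2}\|d_0\|\ge2^{-3j/W}\|d_0\| .
\]
If the $k$th step belongs to round $j$, then $2^j\le2k$. Since the $A$-norm of the
error decreases, the theorem follows on taking $J$ large and $W$ the largest
integer with $18(800W)^2\le\kappa$. \hfill$\Box$

\medskip
The second construction concerns matrices close to the identity. An unknown whose
error is zero can be selected only if the small off-diagonal part of $A$ gives it a
maximal residual. We achieve this with a Hilbert kernel, which has small norm but
large partial sums. This property of triangular truncation is classical, and Oswald
\cite{Os} used it for the cyclic SOR method. Here we must also force the greedy
rule to follow the required order.

\hd{Theorem 5.} {\it For every $\delta\in(0,1)$ there are
$\theta\in[\delta/8,\delta/4]$ and $f\in[\theta/5,\theta/4]$ with the following
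property. Given $m,L\ge1$, there are arbitrarily large $s$ for which one can find
an SPD matrix $A$ with unit diagonal and $\|A-I\|\le\delta$, a vector $d_0$ with
$s$ nonzero entries, and an integer $k$ such that, however ties are broken,
\[
k\ge\frac s{2m}(1+f)^{L-1},\qquad\|d_k\|\ge\frac{\theta^L}{\sqrt2}\,\|d_0\| .
\]}

\hd{Proof.} We first take $m=1$. The function $\log\theta/\log(1-\theta)$ exceeds
$4$ at $\delta/4$ and at least doubles when $\theta$ is halved. So it equals an
integer $q\ge2$ for some $\theta\in[\delta/8,\delta/4]$. Put $\lambda=1-\theta$, so
that $\lambda^q=\theta$, and put $f=1/\lceil4/\theta\rceil$. Define $\eta$ by
\begin{equation}\label{eta}
\lambda(1+f)(1-\eta/2)=1-\eta .
\end{equation}
Then $\eta=2x/(1+x)$ with $x=\theta-\lambda f\in[3\theta/4,\theta]$, and therefore
$\theta<\eta\le\delta/2$. Let $J=qL$.

\st{Step 1: a model.} We use indices grouped in ordered pairs. Let $P_0$ be a union
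of pairs with $N=2Jf^{-J}$ indices, and let $P_j=\emptyset$ for $j<0$. For
$0\le j<J$, let $F_j$ be a union of new pairs with $f|P_j|$ indices, and put
$P_{j+1}=F_j\cup P_{j+1-q}$. The choice of $N$ makes all these cardinalities even
integers. Note that if an index lies in both $P_j$ and $P_l$, then
$j\equiv l\pmod q$.

On the set of all these indices define
\[
\gamma_j=\lambda^{j+1},\qquad
\Delta_j=\gamma_j(\mathbf 1_{P_j}-\mathbf 1_{F_j}),\qquad
z_0=\mathbf 1_{P_0},\qquad z_{j+1}=z_j-\Delta_j .
\]
Since $\lambda^j-\gamma_j=\lambda^{j+q}$, the vector $z_j$ equals $\lambda^j$ on
$P_j$, vanishes on $F_j$, and lies in $[0,\lambda^{j+1}]$ elsewhere. Let $T$ have
unit diagonal, the entry $-\eta$ between the two members of each pair, and no other
nonzero entries. Then $Tz_j=(1-\eta)z_j$.

Define $g_j$, supported on $P_j\cup F_j$, by requiring that on this set $Tz_j+g_j$
equal $\Delta_j$ at first members and $(1-\eta)\Delta_j$ at second members. Move
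$z$ from $z_j$ to $z_{j+1}$ one index at a time, taking the first member of each
pair before the second. Then, for $i\in P_j\cup F_j$:
\begin{itemize}
\item[(i)] $(Tz+g_j)(i)$ equals $\Delta_j(i)$ or $(1-\eta)\Delta_j(i)$ until $i$ is
corrected, and equals $\Delta_j(i)$ immediately before the correction. Afterwards
it equals $0$ or $\eta\Delta_j(i)$.
\end{itemize}
Checking $\zeta=0$ and $\zeta=1$, and using $\eta<1-\eta<\lambda$, we also find:
\begin{itemize}
\item[(ii)] For $\zeta\in[0,1]$, $(Tz_j+\zeta g_j)(i)$ lies between $0$ and
$\Delta_j(i)$, and $|(Tz_{j+1}+\zeta g_j)(i)|\le(1-\eta)\gamma_j$.
\end{itemize}
Outside $P_j\cup F_j$ we have $|Tz|\le(1-\eta)\gamma_j$ throughout. Finally,
(\ref{eta}) says exactly that $\langle g_j,\Delta_j\rangle=0$. Hence the
skew-symmetric matrix $S_j=(\Delta_jg_j^T-g_j\Delta_j^T)/\|\Delta_j\|^2$ satisfies
$S_j\Delta_j=-g_j$.

\st{Step 2: copies of the model.} The model is now fixed. The symbols $O$ and $o$
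refer to an odd integer $K\to\infty$, and for vectors they are meant entrywise and
uniformly. Put $\Lambda=\sum_{l=1}^{(K-1)/2}1/l$. Let $h$ be the $K$-periodic odd
function with $h(l)=1/(l\Lambda)$ for $1\le l\le(K-1)/2$. For $1\le p\le K$ let
\[
\psi(p)=\sum_{l=0}^{p-1}h(l)=\frac1\Lambda\sum_{l=1}^{\min(p-1,K-p)}\frac1l .
\]
These numbers lie in $[0,1]$, and the mean of $(1-\psi(p))^2$ over $p$ is $o(1)$.

Take one copy of the model for each $a=(a_0,\ldots,a_{J-1})\in\{1,\ldots,K\}^J$,
and write $d^{a}$ for the part of a vector $d$ in copy $a$. Put
\[
H_j(a,a')=K^{1-J}h(a_j-a_j'),\qquad A_0=I\otimes T+\sum_{j<J}H_j\otimes S_j .
\]
Each $H_j$ is skew-symmetric with zero row sums, so $A_0$ is symmetric with unit
diagonal. The partial sums of $\sum_l\sin(l\phi)/l$ are bounded by $2$, and hence
$\|H_j\|\le4/\Lambda=o(1)$.

We prescribe phases $j=0,\ldots,J-1$. Phase $j$ moves every copy from $z_j$ to
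$z_{j+1}$ as in Step 1. The copies are treated one after another, in a fixed order
in which $a_j$ is nondecreasing. At any moment of the phase let
\[
\zeta_a=1-\psi(a_j)+\sum_{a'\ {\rm finished}}H_j(a,a').
\]
Suppose that the finished copies are those with $a'_j\le p$. Then $1-\zeta_a$
equals $\psi(a_j-p)$ if $p<a_j$, and $\psi(p-a_j+1)$ if $p\ge a_j$. At other
moments it lies between two such values. So $\zeta_a\in[0,1]$, and $\zeta_a=1$
while copy $a$ is being treated. We claim that
\begin{equation}\label{ideal}
(A_0d)^a+(1-\psi(a_j))g_j=\hat r^a+O(1/K),\qquad \hat r^a:=Td^a+\zeta_ag_j .
\end{equation}
Indeed, since $H_l$ has zero row sums, we may subtract $z_j$ from every copy when
applying $H_l\otimes S_l$. The copy being treated then contributes $O(1/K)$, and
the finished copies contribute
$-\sum_{a'\ {\rm finished}}H_l(a,a')\,S_l\Delta_j$. For $l=j$ this gives the
multiple of $g_j$ in (\ref{ideal}). For $l\ne j$, the entries $H_l(a,a')$ in a
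class $\{a':a'_j=p\}$ have sum $0$ and absolute sum $2/K$. At most one class is
partly finished, so the contribution is $O(1/K)$.

\st{Step 3: forcing the order.} For an unknown $u$ corrected in a given phase, let
$\epsilon_u$ be the sign of its correction. If $u$ and $v$ are both corrected in
two phases $j<l$, then $\epsilon_u\epsilon_v=1$ in both. In phase $l$ this holds
because both indices must belong to $P_l$. Opposite signs in phase $j$ would put
one index in $P_j$ and the other in $F_j\subset P_{j+1}$, which is impossible as
$q\ge2$.

We can therefore define a symmetric matrix $R$ by
$R(u,v)=-K^{-1/2}\epsilon_u\epsilon_v$ if $u,v$ are corrected consecutively in some
phase, and $R(u,v)=0$ otherwise. Then $\epsilon_uR(u,v)\epsilon_v\le0$ in every
phase that corrects both $u$ and $v$. Each row of $R$ has at most $2J$ nonzero
entries, so $\|R\|=o(1)$.

If $u$ is corrected in phase $j$, let $d^{[u]}$ be the prescribed error just before
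its correction, and put
\[
b_j(u)=\epsilon_u\gamma_j-\bigl((A_0+R)d^{[u]}\bigr)(u).
\]
For the other unknowns put $b_j(u)=0$, and let $b_J=0$. By (i) and (\ref{ideal}),
$b_j^a=(1-\psi(a_j))g_j+o(1)$. In particular,
\begin{equation}\label{bias}
\|b_j\|=o(K^{J/2}).
\end{equation}

Suppose for the moment that the residual during phase $j$ is $r=(A_0+R)d+b_j$. At
the next prescribed unknown $u$ it is exactly $\epsilon_u\gamma_j$. If $u$ comes
later in the phase, then (i) and (\ref{ideal}) give
\[
r(u)=\hat r(u)+\bigl(R(d-d^{[u]})\bigr)(u)+O(1/K).
\]
The vector $d-d^{[u]}$ is the sum of the corrections still to be made before $u$,
and these include the correction of its predecessor. So by (i) and (ii),
\[
-o(1)\le\epsilon_ur(u)\le\gamma_j-\gamma_jK^{-1/2}+O(1/K)<\gamma_j .
\]
At all remaining unknowns, $|r|\le|\hat r|+o(1)\le(1-\eta)\gamma_j+o(1)$. Thus the
prescribed unknown is the unique maximizer of $|r|$, and the method makes the
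prescribed correction.

\st{Step 4: supplying the vectors $b_j$.} Add groups $W_0,\ldots,W_{J-1}$ of $K^J$
unknowns each. The diagonal block of each group is the identity, and the initial
error on $W_j$ is the constant $w_j=\lambda^{j+3/2}$. Couple each unknown of $W_j$
to the earlier unknowns by the column $(b_j-b_{j+1})/(w_jK^J)$ and its transpose.

By (\ref{bias}), this block has norm $o(1)$, and its contribution to the residual
on $W_j$ is always $o(1)$. Let $\nu_j$ be that contribution at the end of phase
$j$. For $j<J-1$, put the entry $-\nu_j/(w_{J-1}K^J)$ between each unknown of $W_j$
and each unknown of $W_{J-1}$. These blocks also have norm $o(1)$. Together with
$A_0+R$ they define a symmetric matrix $A$ with unit diagonal and
$\|A-I\|\le\eta+o(1)\le\delta$.

Assume inductively that phase $j$ begins with zero error on $W_0,\ldots,W_{j-1}$
and with the initial error on the other groups. The groups then contribute
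$\sum_{l=j}^{J-1}(b_l-b_{l+1})=b_j$ to the residual on the copies. Their own
residuals have modulus at most $w_j+o(1)<\gamma_j$. By Step 3, the phase runs as
prescribed.

If $j<J-1$, the residual on $W_j$ at the end of the phase is exactly $w_j$. On the
other groups its modulus is at most $\lambda w_j+o(1)$. Correcting an unknown of
$W_j$ sets its error to zero and does not affect the rest of $W_j$. During these
corrections, the residual on the copies moves along the segment joining its value
at the end of phase $j$ to its value at the start of phase $j+1$. Its entries thus
have modulus at most $\gamma_{j+1}+o(1)<w_j$. So the method clears $W_j$, in some
order, and then begins phase $j+1$. This completes the induction.

\st{Step 5: counting.} The initial error has $s=(N+J)K^J\le2NK^J$ nonzero entries,
all in $(0,1]$. After the last phase, the error equals $\lambda^J=\theta^L$ on
$P_J\supset P_0$ in every copy. Its norm is therefore at least
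$\theta^L\|d_0\|/\sqrt2$.

Put $U_j=|P_j|+\cdots+|P_{j+q-1}|$. The recurrence
$|P_{j+q}|=|P_j|+f|P_{j+q-1}|$ shows that $U_j$ is nondecreasing and that
$U_{j+q}=U_j+fU_{j+q-1}\ge(1+f)U_j$. Hence the number of steps is at least
\[
K^JU_{q(L-1)}\ge NK^J(1+f)^{L-1}\ge\tfrac12s(1+f)^{L-1}.
\]

For $m>1$, use $A\otimes I_m$ and repeat each entry of $d_0$ $m$ times. During a
phase the $m$ replicas of the prescribed unknown are selected together. Between
phases, the replicas of the unknowns of $W_j$ are cleared $m$ at a time. The number
of steps is unchanged and $s$ is multiplied by $m$. \hfill$\Box$

\section*{5. Proof of the main theorem and some consequences}

\noindent{\bf Proof of Theorem 1.} Theorem 2 gives all orders below $1/6$ for
$m=1$, and all orders below
\[
\frac{\sqrt\kappa}{2(\kappa+\sqrt\kappa+1)}\ge\frac1{6\sqrt\kappa}
\]
for $m\ge2$. If $\delta\le\delta_0$, we combine this with Theorem 3. If
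$\delta>\delta_0$, then $\delta^{-1}\log(1/\delta)=O(1/\kappa)$, and Theorem 2
suffices. This proves (a).

Letting $L\to\infty$ in Theorem 5 shows that (\ref{sp}) fails for
$\beta>\log(1/\theta)/\log(1+f)$. This quantity is
$O(\delta^{-1}\log(8/\delta))=O(\Phi_1(\kappa))$. That proves (b) for $m=1$. It
also proves (b) for $\kappa\le\kappa_0$, where $\Phi_1\le\sqrt{\kappa_0}\,\Phi_m$.
In the remaining case, Theorem 4 shows that (\ref{sp}) fails for
$\beta>C_1/\sqrt\kappa$. \hfill$\Box$

\medskip
It is observed in \cite{Sal} that enlarging the subspace cannot worsen a single
step. Over many steps the effect can be the opposite. Fix a large $\kappa$ and
$m\ge2$. The systems of Theorem 4 need at least a constant multiple of
$\varepsilon^{-\sqrt\kappa/C_1}$ steps to reach relative accuracy $\varepsilon$,
provided that $k_0$ is large enough. On the same systems, the method with $m=1$
needs $O(\varepsilon^{-7})$ steps by Theorem 2. The constants depend only on $m$
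and $\kappa$.

The failure of rate optimality also occurs for a single basis and a single target.

\hd{Corollary 1.} {\it Let $\delta\in(0,1)$ and $\beta>\log(1/\theta)/\log(1+f)$,
with $\theta,f$ as in Theorem 5. There is a Riesz basis of unit vectors in a
Hilbert space, with Gram operator $A$ satisfying $\|A-I\|\le\delta$, and an element
whose best $N$-term error is $O(N^{-\beta})$, such that the error of matching
pursuit after $k$ steps is not $O(k^{-\beta})$.}

\hd{Proof.} For each $L$ take the system of Theorem 5 with $m=1$. Denote its
parameters by $s_L$ and $k_L$, and choose them so that $s_{L+1}\ge2s_L$. Scale its
initial error to have norm $s_L^{-\beta}$. Let $A$ and $d_0$ be the direct sums on
$\ell_2$, and take the coordinate vectors as a basis for the $A$-inner product.
Since $s_1+\cdots+s_L\le2s_L$, we have $\sigma_N(d_0)=O(N^{-\beta})$.

Those of the first $k_L$ steps which fall in the $L$th summand form a run of the
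method for that summand. The $A$-norm of the error decreases along such a run, so
$\|d_{k_L}\|\ge\theta^Ls_L^{-\beta}/\sqrt{2\kappa}$. Since $\theta(1+f)^\beta>1$,
it follows that $k_L^\beta\|d_{k_L}\|\to\infty$. \hfill$\Box$

\medskip
These results also apply to sparse recovery from exact data. Let $\Psi$ have unit
columns, and run $k$ steps of matching pursuit on $\Psi x_*$, where $x_*$ has $s$
nonzero entries. The run involves at most $s+k$ columns, and it is also a run for
their Gram matrix. So if the restricted isometry constant of order $s+k$ is at most
$\delta\le\delta_0$, then (\ref{sp}) holds for the orders in Theorem 3. On the
other hand, the matrices $\Psi=A^{1/2}$ from Theorem 5 have restricted isometry
constants at most $\delta$ of every order. Hence no fixed positive bound on these
constants guarantees accuracy $\varepsilon$ in $O(s\log(1/\varepsilon))$ steps. In
contrast, orthogonal matching pursuit recovers $x_*$ in $O(s)$ steps when these
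constants are small \cite{Zh}.

\section*{6. Conclusion}

For sparse initial errors, the worst-case dimension-free convergence of the
$m$D-SPM is algebraic for every $\kappa>1$, with an exponent comparable to
$\Phi_m(\kappa)$. Below a constant multiple of this exponent, the method attains
the best $N$-term rate without dropping entries. The exact exponent remains open,
since our upper and lower constants differ. The constructions describe the worst
case only, and the matrices of Theorem 5 are of very large order and are not
sparse. Better rates may hold for matrices with additional structure.

\end{document}
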